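# Sharp Thresholds for Forging Causal Orientations by Factor Selection in a Gaussian Latent Model

Claude

*Autonomous unpublished manuscript*

## Abstract

In propose-and-verify causal discovery, a language model chooses which factors to extract from unstructured data, and an algorithm such as FCI infers the causal graph. With faithful data and exact tests, no choice of factors produces a false orientation. We determine how many samples this protection needs against a worst-case proposer. In our model, a treatment, an outcome and $N$ candidate factors are noisy linear readings of a fixed number $r\ge5$ of hidden Gaussian traits, with independent Gaussian loadings. The proposer selects at most $k$ factors, where $k\to\infty$. Write $\Phi_s=\sum_{j\le k}\binom Nj s^j$. Up to a power $1+o(1)$, FCI with partial correlation tests can be led to a prescribed arrowhead below $\Phi_1^2$ samples and to a false directed edge below $\Phi_3$ samples. Above these sizes it cannot. Both thresholds equal $4^N$ when $k=N$. We also bound the threshold for false adjustment sets, sharply when $k=o(N)$. The selected data are close in total variation to data from a strongly faithful model in which the conclusion is correct. Hence no check on the selected variables can tell the two apart.

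## 1 Introduction

Every causal analysis begins with a choice of variables. The COAT framework of Liu et al. (2024) delegates this choice to a large language model (LLM). The LLM proposes factors, the factors are annotated into a table, and a causal discovery algorithm analyzes that table. COAT-PAG uses the factors to orient edges in a partial ancestral graph (PAG). COAT-ADJ uses them to find an adjustment set.

The appeal of this design is that the LLM need not be trusted. Under faithfulness, FCI with exact tests is sound on every subset of the variables. A proposer with a mistaken prior can therefore leave an edge unoriented, but cannot orient it wrongly. For finite samples, Liu et al. analyze a single test at a given partial correlation and obtain a sample size linear in the size of the conditioning set. However, the proposer also decides which partial correlations enter the table. This leads to our question:

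> *How many samples are needed before the party that selects the factors loses control of the causal conclusion?*

We consider a treatment $T$, an outcome $Y$, and a random vocabulary of $N$ factors. The proposer cannot design factors or alter their values. It can only select at most $k$ of them. We ask:

- **Q1.** When can a selection produce a prescribed orientation between $T$ and $Y$?
- **Q2.** When can it produce an adjustment set for an effect that does not exist?
- **Q3.** Can a better verifier detect such a selection from the table?

Put

$$\Phi_s=\Phi_s(N,k)=\sum_{j=0}^{k}\binom Nj s^j .$$

Table 1 summarizes the results for Q1 and Q2. The answer to Q3 is negative throughout the range of our lower bounds.

| Conclusion | General $k$ | $k=N$ | $k=o(N)$ |
|---|---|---|---|
| Arrowhead at $T$ | $\Phi_1^2$ | $4^N$ | $\binom Nk^2$ |
| Edge $T\to Y$ | $\Phi_3$ | $4^N$ | $\binom Nk$ |
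| $T\to Y$ with an adjustment set | between $\Phi_2$ and $\Phi_3$ | between $3.99^N$ and $4^N$, if $r\ge10$ | $\binom Nk$ |

*Table 1: Critical sample sizes for FCI, up to a power $1+o(1)$, in the Gaussian model of Section 3 with $r\ge5$ traits and $k\to\infty$.*

In particular, with $n$ samples and $k=N$, there is a phase transition at $N=\frac12\log_2 n$. Slightly below it, every selection leaves the edge between $T$ and $Y$ unoriented, as it should. Slightly above it, one selection yields $T\to Y$ and another yields $Y\to T$. Within each of these tables, all independence tests agree with a single ancestral graph.

Section 2 reviews earlier work. Section 3 gives the model and the construction, and Section 4 states the thresholds. Section 5 discusses their scope. The proofs are in Appendix A.

## 2 Related Work

### 2.1 Faithfulness with Given Variables

*Near-violations.* Robins et al. (2003) showed that faithfulness does not give uniform consistency, using specially chosen distributions. The closest work to ours is that of Uhler et al. (2013), who showed that randomly drawn parameters often violate strong faithfulness because there can be exponentially many partial correlations. Lin et al. (2014) computed the asymptotic volume of the violations for fixed graphs. These volume bounds show that some test fails. Such a failure may be harmless, or it may contradict other tests. We show that selection can arrange the failures into a prescribed conclusion with no contradiction, and we find the sample size at which this stops.

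*Detecting errors.* Conservative orientation (Ramsey et al., 2006) and self-compatibility (Faller et al., 2024) look for contradictions in the data. Zhang and Spirtes (2008) separated detectable from undetectable violations of faithfulness. Our result shows that undetectable near-violations can be selected from a typical distribution. Jahn et al. (2026) control false claims of dependence, whereas the errors here come from accepted independences.

### 2.2 Strategic Choice of Variables

*Variable choice and persuasion.* Redefining variables can change causal conclusions (Eberhardt, 2016), and so can fitting a misspecified graph (Eliaz et al., 2021). Our proposer does neither. Burkovskaya and Starkov (2026) study selective disclosure of variables to a receiver who knows their exact distribution. They prove that a receiver who demands identification cannot be persuaded of a reversed causal direction. Our thresholds give the sample size needed for such a guarantee in our model. Gradu et al. (2022) correct for reusing data after discovery. Our selections do not depend on the sample, so data reuse plays no part.

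*Techniques.* The counting argument follows the second-moment approach to random partitioning (Karmarkar et al., 1986; Borgs et al., 2001), combined with a planted distribution (Achlioptas and Coja-Oghlan, 2008). The graphical reasoning follows Claassen and Heskes (2011) and Entner et al. (2013).

## 3 The Factor Selection Framework

### 3.1 Preliminary and Overview

*Graphs.* We use maximal ancestral graphs (MAGs) with directed and bidirected edges (Richardson and Spirtes, 2002). A PAG shows the edge marks common to a Markov equivalence class of MAGs. Given the m-separations of a MAG, FCI with rules $\mathcal R0$–$\mathcal R4$ and $\mathcal R8$–$\mathcal R10$ returns its PAG (Zhang, 2008).

An edge $T\to Y$ is *visible* if, for example, some vertex nonadjacent to $Y$ has an edge into $T$. In a MAG, a set $Z$ meets the *generalized adjustment criterion* for $(T,Y)$ if:

- every directed path from $T$ to $Y$ starts with a visible edge;
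- $Z$ contains no descendant of a vertex other than $T$ on such a path;
- $Z$ blocks all other paths from $T$ to $Y$.

This criterion and its PAG version hold exactly when adjusting for $Z$ is valid in every causal model represented by the graph (Perković et al., 2018).

*Data.* Fix $r\ge5$. Let $\mathcal O=\{W_1,\dots,W_N\}$ be the vocabulary, and let $\mathbf X=(W_1,\dots,W_N)$ stand for the unstructured data. Each variable $v\in\{T,Y\}\cup\mathcal O$ has a loading $a_v\sim\mathcal N(0,I_r)$. The loadings are independent and are drawn once. Given them, each of $n$ independent samples is generated by

$$v=a_v^\top H+\xi_v,\qquad H\sim\mathcal N(0,I_r),\qquad \xi_v\sim\mathcal N(0,1),\tag{1}$$

where $H$ and the noises are independent and unobserved.

Almost surely no partial correlation vanishes. Thus faithfulness holds, and the correct PAG on any subset is complete and has only circle marks. In (1), neither of $T,Y$ causes the other. The same distribution arises if $T$ is drawn first and $H$ is drawn given $T$, in which case $T$ causes $Y$. The same holds with $T$ and $Y$ exchanged. Every definite mark between $T$ and $Y$ is therefore false in one of these worlds, and $T\to Y$ is false in (1) itself.

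*Selection and testing.* A *selection* is a set $\mathcal W\subseteq\mathcal O$ with $|\mathcal W|\le k$. Its *table* contains the $n$ samples of $\mathcal V=\{T,Y\}\cup\mathcal W$. A *triple* $(i,j\mid S)$ consists of an unordered pair of variables and a set containing neither. Its partial correlation is $\rho(i,j\mid S)$.

A test accepts independence when the sample partial correlation has absolute value at most $\tau_n$. We assume $\tau_n=n^{-1/2+o(1)}$ and $\sqrt n\,\tau_n\to\infty$. This is Fisher's test at a slowly vanishing level.

*Notation.* Throughout, $N,k,n\to\infty$ with $k\le N$, and "w.h.p." means with probability tending to one. Positive constants $c,C$ may depend on $r$ and $\epsilon$, and may change between occurrences.

### 3.2 Forging a Verdict

We study three *verdicts* that a PAG can contain:

- **Head:** the edge between $T$ and $Y$ has an arrowhead at $T$.
- **Edge:** there is a visible edge $T\to Y$.
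- **Adj:** Edge holds, and some set meets the generalized adjustment criterion for $(T,Y)$.

**Definition 1.** A verdict is *forgeable* if there are constants $c,C$ such that, w.h.p. over the loadings, there exist a selection $\mathcal W$, a MAG $\mathcal M$ on $\mathcal V$, and a Gaussian law $P^*$ on $\mathcal V$ with the following properties.

- **(P1)** The PAG of $\mathcal M$ contains the verdict. W.h.p. over the sample, every test on the table agrees with $\mathcal M$, so FCI returns the verdict.
- **(P2)** $P^*$ is Markov and faithful to $\mathcal M$. Its nonzero partial correlations have absolute value at least $\max\{n^{-1/2+c},\,2^{-k}k^{-C}\}$.
- **(P3)** The law of the table is within total variation distance $n^{-c}$ of the law of $n$ samples from $P^*$.
- **(P4)** The selection is an approximate Markov blanket: $I(Y;\mathbf X\mid\mathcal W)=o(1)\cdot I(Y;\mathbf X)$.

The ratio in (P4) is the one that Liu et al. use to measure the convergence of factor proposal.

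### 3.3 The Forged Graph

The construction imitates $q$ independences. It uses a family $\mathcal F$ of $s$ nonempty subsets of $[q]=\{1,\dots,q\}$.

| Verdict | $q$ | $\mathcal F$ | $s$ |
|---|---|---|---|
| Head | $1$ | all nonempty subsets | $1$ |
| Edge | $2$ | all nonempty subsets | $3$ |
| Adj | $2\le q\le r-3$ | all nonempty subsets except $\{1\}$ | $2^q-2$ |

*Table 2: Parameters of the construction.*

The selection consists of an *anchor* $A$, factors $B_2,\dots,B_q$, and disjoint *regions* $R_F$ of $m$ further factors each, one for every $F\in\mathcal F$. Put

$$B_1=Y,\qquad Z_t=\bigcup_{F\ni t}R_F .$$

Let $S_t=Z_t$, except that $S_1=Z_1\cup\{T\}$ when $q\ge2$. Each $S_t$ has a *private* element $p_t$ that lies in no other $S_u$. For Adj, take $p_1=T$.

Define $\mathcal M$ as follows. Draw $v\to B_t$ for each $v\in S_t$. Leave $A$ nonadjacent to every $B_t$. Join all remaining pairs by bidirected edges.

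**Proposition 2.** *The graph $\mathcal M$ is a MAG whose only m-separated triples are $(A,B_t\mid S_t)$ for $t\in[q]$. Its PAG contains the corresponding verdict. For Adj, the set $Z_1$ is an adjustment set.*

We must find a selection in which these $q$ partial correlations lie well below $n^{-1/2}$ and all others lie well above it. There are about $\Phi_s$ candidates. Each meets the first requirement with probability about $n^{-q/2}$, which suggests the threshold $\Phi_s^{2/q}$. The appendix shows that both requirements can be met up to this threshold, when $q\le2$ or $k=N$.

## 4 Sample-Size Analysis

Fix $\epsilon\in(0,1)$. All statements concern the model and tests of Section 3.1.

### 4.1 On Partial Ancestral Graphs

**Theorem 3.**

1. *If $n\le\Phi_1^{2(1-\epsilon)}$, then Head is forgeable.*
2. *If $n\ge\Phi_1^{2(1+\epsilon)}$, then w.h.p. FCI returns the correct PAG on all selections simultaneously.*
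3. *If $n\le\Phi_3^{1-\epsilon}$, then Edge is forgeable.*
4. *If $n\ge\Phi_3^{1+\epsilon}$, then w.h.p. FCI returns no directed edge on any selection.*

Parts 2 and 4 also cover selections made after seeing the sample. By symmetry, part 3 gives both $T\to Y$ and $Y\to T$ from the same vocabulary.

The base $3$ has a simple source. A directed edge needs two separating sets, and each factor in their union lies in the first, the second, or both.

### 4.2 On Adjustment Sets

**Theorem 4.** *Adj is forgeable if $n\le\Phi_2^{1-\epsilon}$. When $k=N$, it is also forgeable if*

$$n\le(2^q-1)^{2N(1-\epsilon)/q}\qquad\text{for some fixed }2\le q\le r-3 .$$

*If $n\ge\Phi_3^{1+\epsilon}$, then w.h.p. FCI returns Adj on no selection.*

The vertices $T$ and $Y$ are adjacent in $\mathcal M$. By (P1), the adjusted effect is therefore declared nonzero, although the true effect in (1) is zero.

For $k=o(N)$ we have $\Phi_s=\binom Nk^{1+o(1)}$, so the bounds match. For $k=N$, the base $(2^q-1)^{2/q}$ exceeds $3.99$ at $q=7$ and tends to $4$ as $q$ grows.

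### 4.3 On Other Verifiers

**Corollary 5.** *Suppose a verdict is forgeable. For any randomized procedure that sees only the table, the probabilities of endorsing the verdict on the forged table and on $n$ samples from $P^*$ differ by at most $n^{-c}$.*

*Proof.* Apply (P3). Processing the data cannot increase total variation distance. ∎

A verifier that rejects the forgery must therefore also reject a strongly faithful law on which FCI succeeds. This applies to bootstrap stability, sample splitting, likelihood scores, and comparisons between subtables. When $k=o(\log n)$, the margin in (P2) is $n^{-o(1)}$. Requiring any fixed polynomial margin then does not help.

## 5 Discussion and Conclusions

The forged tables are possible outputs of COAT. Suppose the proposer offers $\mathcal W$ in its first round and nothing new afterwards. Since $T$ is adjacent to every other vertex of $\mathcal M$, all these factors belong to the blanket of $T$ computed from the table. They are retained, and FCI returns the verdict.

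This does not contradict the PAG and adjustment results of Liu et al., which assume exact tests and complete blankets. It shows that replacing those assumptions by checks on the proposed table costs the sample sizes in Table 1. For comparison, $k$ factors chosen independently of the loadings and the sample are safe once $n\ge4^{k(1+\epsilon)}$, by Theorem 3 with $N=k$.

The results concern a worst-case proposer in a Gaussian model. They do not show that a particular LLM finds these selections. The forged graphs are dense, and a verifier with sparsity assumptions, background knowledge, or access to the omitted factors may reject them. Finally, we have not determined the exact threshold for Adj when $k$ is proportional to $N$.

## Appendix A. Proofs for Theoretical Results

### A.1 Basic Estimates

Let $K_S=I_r+\sum_{v\in S}a_va_v^\top$. The covariance of $H$ given $S$ is $K_S^{-1}$. Hence the partial covariance satisfies

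$$\sigma(i,j\mid S)=a_i^\top K_S^{-1}a_j,\qquad |\sigma|\le\bigl(1+\max(|a_i|^2,|a_j|^2)\bigr)|\rho| .\tag{2}$$

**Lemma 6.** *For a nondegenerate Gaussian vector of dimension $d$, with probability at least $1-2e^{-y}$, all sample partial correlations have error at most $C\sqrt{(d+y)/n}$.*

*Proof.* With this probability, the singular values of an $n\times d$ standard Gaussian matrix lie within $\sqrt d+\sqrt{2y}$ of $\sqrt n$ (Davidson and Szarek, 2001). We may assume that $\zeta=C\sqrt{(d+y)/n}$ is below $1/2$. Then $(1-\zeta)\Sigma\preceq\hat\Sigma\preceq(1+\zeta)\Sigma$. Schur complements preserve these inequalities. Applying this to the $2\times2$ conditional covariance matrices proves the claim. ∎

**Lemma 7.** *Let $Q$ be a nonzero polynomial of degree at most $d$ with integer coefficients, in independent standard Gaussians. Then $\Pr(|Q|\le\zeta)\le Cd\,\zeta^{1/d}$.*

*Proof.* Carbery and Wright (2001) prove $\Pr(|Q|\le\zeta\|Q\|_2)\le Cd\,\zeta^{1/d}$, with $C$ independent of the number of variables. The coefficient of a monomial of top degree is also the coefficient of the corresponding monic Hermite polynomial. Thus $\|Q\|_2\ge1$. ∎

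### A.2 The Upper Bounds

Let $\Omega$ be the event that all loadings have norm in $[1/N,N]$. It holds w.h.p.

**Lemma 8.** *Let $0<\zeta<1/2$. Every triple satisfies $\Pr(\Omega,\ |\sigma|\le\zeta)\le N^C\zeta$. Any two triples with different endpoint pairs satisfy*

$$\Pr(\Omega,\ |\sigma|\le\zeta,\ |\sigma'|\le\zeta)\le N^C\zeta^2\log^2(1/\zeta).$$

*Proof.* Given all loadings except $a_i$, the variable $\sigma(i,j\mid S)$ is Gaussian with standard deviation $|K_S^{-1}a_j|$. This is at least $N^{-C}$ when the given loadings obey the bounds in $\Omega$. The first claim follows.

For the second, label the triples $(i,j\mid S)$ and $(i',j'\mid S')$ so that $i\notin\{i',j'\}$ and $i'\notin\{i,j\}$. Fix all loadings except $a_i,a_{i'}$, subject to the bounds in $\Omega$. Write $a_i=\sqrt y\,u$ and $a_{i'}=\sqrt{y'}\,u'$. Here $u,u'$ are uniform unit vectors, $y,y'$ are $\chi^2_r$ variables, and all four are independent.

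The adjugate is affine along a rank-one update, so

$$u^\top\operatorname{adj}(K_S)a_j=\alpha+\beta y',\qquad u'^\top\operatorname{adj}(K_{S'})a_{j'}=\alpha'+\beta' y,$$

with coefficients depending only on $u,u'$. On the event in question, both expressions have absolute value at most $\zeta'=N^C\zeta$. Given $u,u'$, these two conditions are independent.

If $|\alpha|\ge2\zeta'$, the first condition confines $\log y'$ to an interval of length at most $4\zeta'/|\alpha|$. Since $\log y'$ has bounded density, its probability is always at most $\min(1,C\zeta'/|\alpha|)$. The same holds for the second condition.

Now $\alpha=u^\top\operatorname{adj}(K_{S\setminus\{i'\}})a_j$ depends only on $u$, and likewise $\alpha'$ depends only on $u'$. These adjugates have eigenvalues at least one. Thus $\alpha,\alpha'$ are independent, with densities at most $CN$. Each of the two minima therefore has expectation at most $N^C\zeta\log(1/\zeta)$. ∎

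*Proof of Theorem 3, parts 2 and 4.* In both parts $n\ge\Phi_1\ge2^k$. Also $N=n^{o(1)}$, because $k\to\infty$. Apply Lemma 6 with $y=2\log n$ to all $\Phi_1$ selections. By (2), w.h.p. every accepted triple has $|\sigma|\le n^{-1/2+o(1)}$.

At most $N^C\Phi_1$ triples lie in some table. At most $N^C\Phi_3$ pairs of triples lie in a common table. Lemma 8 and a union bound now show that, w.h.p., no test accepts in part 2. In part 4, they show that FCI removes at most one edge on each selection.

It remains to check that one missing edge, say between $\alpha$ and $\gamma$, produces no tail. Consider the first tail to be oriented. Rules $\mathcal R2,\mathcal R4,\mathcal R8,\mathcal R10$ require an earlier tail. Rule $\mathcal R9$ requires two distinct nonadjacent pairs.

Rule $\mathcal R1$ requires a common neighbor of $\alpha,\gamma$ at which one of the two edges has an arrowhead and the other has a circle. But $\mathcal R0$ places these two arrowheads together, and $\mathcal R3$ only affects edges between common neighbors of $\alpha,\gamma$. So no first tail exists. ∎

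The last assertion of Theorem 4 follows, since Adj includes a directed edge.

### A.3 Proof of Proposition 2

All directed edges end at vertices $B_t$, and these have no children. Thus $\mathcal M$ is ancestral, and $\operatorname{An}(S_t)=S_t$.

*Separations.* Take a path from $A$ to $B_t$, and let $v$ be the vertex before $B_t$. If $v\in S_t$, it is a noncollider in $S_t$. Otherwise the last edge is $v\leftrightarrow B_t$. Then either $v$ is a collider, or it is preceded by a child $B_u$, which is a collider. In each case $S_t$ blocks the path.

Conversely, suppose $S$ separates $A$ and $B_t$. The paths $A\leftrightarrow v\to B_t$ force $S_t\subseteq S$. For $v\notin S_t\cup\{A,B_1,\dots,B_q\}$, the path $A\leftrightarrow v\leftrightarrow B_t$ excludes $v$ and its children from $S$. Taking $v=p_u$ excludes $B_u$. Hence $S=S_t$. All other pairs are adjacent, so $\mathcal M$ is maximal and has the stated separations.

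*Orientations.* Consider any MAG equivalent to $\mathcal M$. Two nonadjacent vertices of a MAG are m-separated by the set of their other ancestors (Richardson and Spirtes, 2002). Since the separators are unique,

$$\operatorname{An}(\{A,B_t\})=S_t\cup\{A,B_t\}.\tag{3}$$

If $q=1$, then $T\notin\operatorname{An}(Y)$, which gives Head. If $q\ge2$, then $T\notin S_2$ gives $T\notin\operatorname{An}(A)$. Next, $T\in S_1$ gives $T\to Y$. The edge between $A$ and $T$ is into $T$, so $T\to Y$ is visible.

*Adjustment.* For Adj, each element of $Z_1$ lies in some $S_t$ with $t\ge2$. By (3), no vertex of $Z_1\cup\{A\}$ is a descendant of $T$. Hence $T\to Y$ is the only directed path from $T$ to $Y$, and the first two conditions of the criterion hold.

Suppose another path from $T$ to $Y$ is open given $Z_1$. Its vertices are ancestors of $Z_1\cup\{T,Y\}$, so they lie in $Z_1\cup\{A,T,Y\}$. Its first edge is therefore into $T$. If the path contains $A$, its part from $A$ to $Y$ is open given $S_1$. Otherwise, prefixing the edge between $A$ and $T$ gives a path that is open given $S_1$. Both cases contradict the separation of $A$ and $Y$.

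Thus $Z_1$ is valid in every MAG of the class, and hence in the PAG. ∎

### A.4 Counting Selections

For the lower bounds, fix a row of Table 2, with $k=N$ if $q>2$. Assume $n\le\Phi_s^{2(1-\epsilon)/q}$. We prove that the verdict is forgeable. This covers all remaining claims, since $\Phi_s(N,N)=(s+1)^N$.

*Reduction to the critical range.* Put

$$\gamma=\frac{qs}{(s+1)\log_2(s+1)} .$$

For Head and Edge, $\gamma$ is $1/2$ and $3/4$. For Adj, put $u=2^q-1\ge3$. Then $\gamma<1$ is equivalent to $u\ln(1+1/u)<\ln(u+1)$, which holds. Fix $\delta\in(0,\epsilon]$ with $\gamma(1+\delta)<1$.

Along the sequence $(1,1),(2,2),\dots,(k,k),(k+1,k),\dots,(N,k)$, the function $\Phi_s$ grows by a factor at most $s+1$ per step. Replace $(N,k)$ by the first pair at which $\Phi_s\ge n^{q(1+\delta)/2}$, ignoring the unused factors. This preserves $k\to\infty$, and preserves $k=N$ when that holds. Decreasing $k$ only strengthens (P2). We may thus assume

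$$\Phi_s=n^{q(1+\delta)/2+o(1)}.$$

*Designs.* Let $g=\lceil k^{0.9}\rceil$. Reserve disjoint groups $\mathcal A,\mathcal B_2,\dots,\mathcal B_q$ of $g$ factors each. From the other factors take a *core* of size $N_0$, the largest multiple of $s+1$ not exceeding $N-qg$. Set

$$m=\min\bigl\{\lfloor(k-q)/s\rfloor,\ N_0/(s+1)\bigr\}=\Theta(k).$$

A *design* is a choice of the regions inside the core. It is determined by $(Z_1,\dots,Z_q)$. Let $\mathcal Z$ be the set of designs.

Let $f(\alpha)=-\alpha\log_2(\alpha/s)-(1-\alpha)\log_2(1-\alpha)$, and take $\alpha=\min\{k/N,\ s/(s+1)\}$. Stirling's formula gives

$$\log_2\Phi_s=Nf(\alpha)+O(\log N),\qquad \log_2|\mathcal Z|=N_0f(sm/N_0)+O(\log N).$$

Here $Nf(\alpha)=\Theta(k\log(eN/k))$, which dominates $\log N$. Also $N_0\sim N$ and $sm/N_0\sim\alpha$. On $[0,s/(s+1)]$ the function $f$ is concave and increasing, with $f(0)=0$. So the two main terms are asymptotically equal, and $f(y)\ge qy/\gamma$ on this interval. Consequently,

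$$|\mathcal Z|=n^{q(1+\delta)/2+o(1)},\qquad 2^{sm}\le n^{\gamma(1+\delta)/2+o(1)},\qquad \log n=\Theta(k\log(eN/k)).\tag{4}$$

Put $\lambda=n^{-1/2-\delta/4}$.

**Lemma 9.** *There is a nonempty family $\mathcal Z'\subseteq\mathcal Z$ with two properties.*

1. *For any two of its designs and any $t$, either $Z_t=Z_t'$ or $|Z_t\setminus Z_t'|\ge g/2$.*
2. *For each $I\subseteq[q]$, at most $|\mathcal Z'|\lambda^{|I|}$ of its designs share any given value of $(Z_t)_{t\in I}$.*

*Proof.* Let $\pi_I$ be the number of values of $(Z_t)_{t\in I}$ on $\mathcal Z$. We first show that $\pi_I\ge|\mathcal Z|^{|I|/q}$.

Shearer's inequality (Chung et al., 1986) gives $\prod_{|I|=i}\pi_I\ge|\mathcal Z|^{\binom{q-1}{i-1}}$. This suffices whenever $\pi_I$ depends only on $|I|$, as it does for Head and Edge.

For Adj with $k=N$, we have $N_0=(s+1)m$. After replacing $Z_1$ by its complement in the core, each nonempty membership pattern occurs exactly $m$ times, and the empty pattern does not occur. So the same symmetry holds.

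For Adj with $q=2$, we have $\pi_{\{1\}}=\binom{N_0}{m}\ge|\mathcal Z|^{1/2}$. Also $\pi_{\{2\}}=\binom{N_0}{2m}\ge\pi_{\{1\}}$, since $3m\le N_0$.

Permuting the core shows that every value of $(Z_t)_{t\in I}$ is shared by equally many designs. That number is thus at most $|\mathcal Z|^{1-|I|/q}$.

Greedily color the subsets of the core with $\Phi_1(N,g)$ colors, so that distinct sets of the same color differ in more than $g$ elements. By (4), $\Phi_1(N,g)\le(eN/g)^g=n^{o(1)}$. Let $\mathcal Z'$ be a largest class of designs with the same tuple of colors. Then $|\mathcal Z'|\ge|\mathcal Z|n^{-o(1)}$.

Property 1 holds because $|Z_t|=|Z_t'|$. Property 2 is trivial for empty $I$. Otherwise it follows from $|\mathcal Z|^{-1/q}=\lambda n^{-\delta/4+o(1)}$. ∎

### A.5 The Planted Law

A *configuration* $\kappa$ consists of a design in $\mathcal Z'$ and choices $B_t\in\mathcal B_t$ for $t\ge2$. Fix a configuration and an anchor $A\in\mathcal A$. Write

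$$x=a_A,\qquad b_t=a_{B_t},\qquad v_t=K_{S_t}^{-1}b_t .$$

The $v_t$ do not depend on $x$ and are almost surely linearly independent. Let $\Pi$ be the orthogonal projection onto their span, and put $x^*=x-\Pi x$.

Let $P^*$ be the law (1) on $\mathcal V$ with $x$ replaced by $x^*$. By (2), the $q$ triples $(A,B_t\mid S_t)$ have partial correlation zero under $P^*$.

**Lemma 10.** *There is a constant $C_1$ such that, w.h.p., all other partial correlations of $P^*$ have absolute value at least $\eta=2^{-sm}k^{-C_1}$.*

*Proof.* In this proof $a_A$ means $x^*$. Call the loadings *regular* if the following hold:

- every loading in $\mathcal V$ has norm in $[1/k,k]$;
- for any $r+2$ factors in one region, $\sum a_la_l^\top\succeq k^{-C_0}I_r$.

The first condition holds w.h.p., since $x^*$ is conditionally a standard Gaussian in dimension $r-q\ge3$. For a large constant $C_0$, so does the second: apply Lemma 7 to the determinants and take a union bound over at most $k^{r+2}$ sets. We bound the probability of failure on the regular event.

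Call $(i,j\mid S)$ *split* if some region has an element in $S$ and $r+1$ elements outside $S\cup\{i,j\}$.

*Split triples.* Choose such elements $l_0\in S$ and $l_1,\dots,l_{r+1}$, and put $G=\sum_h a_{l_h}a_{l_h}^\top$. Condition on $G$, on $x$, and on all other loadings. Each $S_t$ contains all or none of these elements, so $x^*$ is now fixed.

The $r\times(r+2)$ matrix of these loadings equals $G^{1/2}O$, where $O$ is uniform among matrices with orthonormal rows. A column of $O$ is distributed as the first $r$ coordinates of a uniform unit vector in $\mathbb R^{r+2}$. This distribution is uniform on the unit ball of $\mathbb R^r$.

Put $K=K_{S\setminus\{l_0\}}$, and let $u=K^{-1/2}a_i$, $w=K^{-1/2}a_j$ and $z=K^{-1/2}a_{l_0}$. If the conditioned values are compatible with regularity, then $z$ has density at most $k^C$ and norm at most $k^C$. Also $k^{-C}\le|u||w|\le k^C$. The Sherman–Morrison formula gives

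$$(1+|z|^2)\,\sigma(i,j\mid S)=u^\top w+z^\top\Bigl[(u^\top w)I_r-\tfrac12(uw^\top+wu^\top)\Bigr]z .$$

The bracketed matrix has eigenvalues $(u^\top w\pm|u||w|)/2$, together with $u^\top w$ repeated $r-2$ times. At least two of them have absolute value at least $|u||w|/4$. If $|u^\top w|\le|u||w|/2$, take the first two. Otherwise take two of the rest.

Diagonalize, fix the other coordinates of $z$, and rescale these two. By (2), the event $|\rho|\le\eta$ confines them to a set

$$\{|z_1^2\pm z_2^2-\beta|\le k^C\eta\}$$

within a square of side $k^C$. For the plus sign this lies in an annulus or disc of area $O(k^C\eta)$. For the minus sign, the coordinates $z_1\pm z_2$ give area $O(k^C\eta\log(k/\eta))$.

For large $k$ we have $\log(k/\eta)\le2k$. The failure probability is therefore at most $k^{C_2}\eta$, with $C_2$ independent of $C_1$. There are $O(k^22^{sm})$ triples, so $C_1=C_2+3$ handles all split triples.

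*Unsplit triples.* In each region, an unsplit $S$ contains either no element or all but at most $r+2$ elements. So there are at most $k^C$ unsplit triples.

Let $\Delta$ be the Gram determinant of the vectors $\operatorname{adj}(K_{S_t})b_t$. By the formula for orthogonal projection, the entries of $\Delta x^*$ are integer polynomials in the original loadings. The expression $a_i^\top\operatorname{adj}(K_S)a_j$ has degree at most $2r$ in $x^*$. Hence

$$Q=\Delta^{2r}\,a_i^\top\operatorname{adj}(K_S)a_j$$

is an integer polynomial whose degree is bounded in terms of $r$. On the regular event, $|Q|\le k^C|\rho|$. If $Q$ is nonzero, Lemma 7 bounds the failure probability by $k^C\eta^c$. This is exponentially small in $k$, which suffices.

It remains to show that $Q$ is nonzero. If $A\notin\{i,j\}$, set $x=0$. Then $Q$ is a product of nonzero polynomials in the other loadings.

If $i=A$, it suffices to find loadings for which $w=K_S^{-1}a_j,v_1,\dots,v_q$ are linearly independent. Let $e_1,\dots,e_q,e$ be orthonormal. Start with $b_t=e_t$ for all $t$ and all other loadings zero, and make the following changes.

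- If $j$ is none of the $B_t$, set $a_j=e$. Then $w=e$ and $v_t=e_t$.
- If $j=B_t$ and $S\triangle S_t$ contains an element $l$ outside $\{B_1,\dots,B_q\}$, set $a_l=e_t+e$. Then $\{w,v_t\}=\{e_t,\ e_t-(e_t+e)/3\}$, and $v_u=e_u$ for $u\ne t$.
- Otherwise $j=B_t$, and $S$ is $S_t$ together with a nonempty set of other $B$'s. Choose $B_u\in S$, and set $b_u=e_t+e_u$ and $a_{p_u}=e_u+e$. Then $v_t=e_t$, $w=e_t-b_u/3$ and $v_u=b_u-(e_u+e)/3$. The remaining vectors are unchanged.

In each case the vectors are independent. ∎

### A.6 Existence of a Forged Selection

For a fixed anchor, let $E_\kappa$ be the event $|\Pi x|\le\lambda$. Let $D_\kappa$ be the event that the conclusion of Lemma 10 holds and, for all $t$,

$$\tfrac m2I_r\preceq K_{Z_t}\preceq K_{S_t}\preceq2kI_r,\qquad |b_t|\le\log k,\qquad |x^*|\ge1/\log k .\tag{5}$$

By Lemma 10 and the law of large numbers, $\Pr(D_\kappa)=1-o(1)$. This probability is the same for all $\kappa$.

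**Lemma 11.** *W.h.p., $E_\kappa\cap D_\kappa$ holds for some anchor and some configuration.*

*Proof.* Fix an anchor. Let $L=|\mathcal Z'|g^{q-1}$ be the number of configurations, and let $J$ count those for which $E_\kappa\cap D_\kappa$ holds. Let $\mathcal H$ denote the loadings outside $\mathcal A$.

*First moment.* Given $\mathcal H$, the vectors $\Pi x$ and $x^*$ are independent, and $|\Pi x|^2\sim\chi_q^2$. Hence $E_\kappa$ is independent of $(\mathcal H,x^*)$, and has a probability $p\ge c\lambda^q$ that does not depend on $\kappa$. It follows that $\mathbb E[J\mid\mathcal H]\le Lp$ and $\mathbb EJ=(1-o(1))Lp$. Therefore

$$\mathbb E[J\mid\mathcal H]\ge Lp/2\quad\text{w.h.p.}\tag{6}$$

*Angles.* Let $u_t$ be the unit vector along $K_{S_t}^{-1}x$. On $E_\kappa$ we have $|b_t^\top K_{S_t}^{-1}x|=|v_t^\top x|\le\lambda|v_t|$. With (5) and $|x|\ge|x^*|$, this gives

$$|b_t^\top u_t|\le\mu:=C\lambda\log^2k .\tag{7}$$

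Take a second configuration, whose objects carry primes. Suppose $Z_t\ne Z_t'$, and let $\theta_t$ be the sine of the angle between $u_t$ and $u_t'$. We claim

$$\mathbb E\bigl[\theta_t^{-q}\,\mathbf 1\{\|K_{S_t}\|\le2k\}\bigr]\le\Lambda^q,\qquad \Lambda:=Ck/\sqrt g=O(k^{0.55}).\tag{8}$$

Condition on $x$ and on the loadings outside $Z_t\setminus Z_t'$. This fixes $u_t'$. Let $\Gamma$ project onto a subspace of dimension $r-2$ orthogonal to $x$ and $u_t'$. Since $K_{S_t}u_t$ is parallel to $x$,

$$|\Gamma K_{S_t}u_t'|\le\|K_{S_t}\|\,\theta_t .$$

The vector on the left is a fixed vector plus $\sum_{l\in Z_t\setminus Z_t'}(a_l^\top u_t')\Gamma a_l$. The vectors $\Gamma a_l$ are independent of the scalars $a_l^\top u_t'$. Given these scalars, the sum is an isotropic Gaussian with variance $y=\sum_l(a_l^\top u_t')^2$ in each coordinate.

Since $q<r-2$, the inverse $q$-th moment of the norm of any translate of this Gaussian is at most $Cy^{-q/2}$. By Lemma 9, $y$ is chi-squared with at least $g/2$ degrees of freedom. Thus $\mathbb Ey^{-q/2}\le Cg^{-q/2}$, which proves (8).

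*Second moment.* Condition on $x$, $a_T$, and the core loadings. This fixes all $u_t,u_t'$. The conditions (7) for both configurations are then independent across $t$. For a given $t$, their joint probability is at most

$$\begin{cases}\mu & \text{if } Z_t=Z_t',\\ \mu^2 & \text{if } Z_t\ne Z_t' \text{ and } B_t\ne B_t',\\ \mu^2/\theta_t & \text{if } Z_t\ne Z_t' \text{ and } B_t=B_t'.\end{cases}$$

The last line uses the bound $1/(2\pi\theta_t)$ on the joint density of $b_t^\top u_t$ and $b_t^\top u_t'$. We keep the indicators $\|K_{S_t}\|\le2k$ from (5). Hölder's inequality and (8) then allow us to replace each $1/\theta_t$ by $\Lambda$ in the expected product.

Fix $\kappa$ and a second design, and let $I=\{t:Z_t=Z_t'\}$. Sum over $B_2',\dots,B_q'$. An index $t\ge2$ contributes at most $g\mu$ if $t\in I$, and at most $(g+\Lambda)\mu^2\le2g\mu^2$ otherwise. The index $t=1$ contributes at most $\mu$ or $\Lambda\mu^2$, respectively. The sum is thus at most $Cg^{q-1}\Lambda\mu^{2q-|I|}$.

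Lemma 9 now gives

$$\mathbb EJ^2\le CL\sum_{I\subseteq[q]}|\mathcal Z'|\lambda^{|I|}g^{q-1}\Lambda\mu^{2q-|I|}\le CL^2\Lambda\mu^{2q}\le(Lp)^2k^{0.56}.$$

By Markov's inequality, $\mathbb E[J^2\mid\mathcal H]\le(Lp)^2k^{0.6}$ w.h.p. Together with (6), the Cauchy–Schwarz inequality yields

$$\Pr(J>0\mid\mathcal H)\ge\tfrac14k^{-0.6}\quad\text{w.h.p.}$$

Given $\mathcal H$, the $g\ge k^{0.9}$ anchors are independent trials with this same success probability. One of them succeeds w.h.p. ∎

### A.7 Completing the Lower Bounds

Take the anchor and configuration from Lemma 11. They select $sm+q\le k$ factors, and $k=O(\log n)$ by (4).

*(P2).* By Proposition 2 and Lemma 10, the zero partial correlations of $P^*$ are exactly the m-separated triples of $\mathcal M$. Both Gaussian independence and m-separation are determined by statements about pairs of vertices. Thus $P^*$ is Markov and faithful to $\mathcal M$. Its margin is at least $\eta\ge2^{-k}k^{-C_1}$. By (4) and $\gamma(1+\delta)<1$, we also have $\eta\ge n^{-1/2+c}$.

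*(P3).* Adjoin $H$ to both laws. They then differ only in the conditional mean of $A$, which is $x^\top H$ in one and $x^{*\top}H$ in the other. The Kullback–Leibler divergence for $n$ samples is at most $n|x-x^*|^2/2\le n^{-\delta/2}/2$. Pinsker's inequality bounds the total variation distance by $n^{-\delta/4}$.

*(P1).* Under $P^*$, Lemma 6 and the margin show that w.h.p. all dependent triples are rejected. For each of the $q$ independent triples, the sample partial correlation is distributed as a null sample correlation from $n-|S_t|$ observations (Fisher, 1924). It is therefore of order $n^{-1/2}$ in probability, and the test accepts w.h.p. By (P3), the same holds on the actual table. Proposition 2 supplies the verdict.

*(P4).* Since $Y$ is independent of $\mathbf X$ given $H$, the bounds (5) give

$$I(Y;\mathbf X\mid\mathcal W)\le I(Y;H\mid\mathcal W)=\tfrac12\log\bigl(1+a_Y^\top K_{\mathcal W}^{-1}a_Y\bigr)\le|a_Y|^2/m .$$

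Also $I(Y;\mathbf X)\ge I(Y;\mathcal W)\ge\frac12\log(1+|a_Y|^2)-|a_Y|^2/m$. As $|a_Y|\le\log k$, the ratio is $O(\log^2k/k)$. This argument applies to the original $\mathbf X$, including the factors ignored in Section A.4.

This completes the proofs of Theorems 3 and 4. ∎
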